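\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}

\numberwithin{equation}{section}

\title{\Large\bf A short proof of the error estimate for\\
kernel-based collocation of Zakai equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nakano's mean-square error estimate for collocation of
Zakai equations with Wendland kernels, under the original hypotheses of smooth
bounded coefficients, smooth Sobolev initial data and possibly degenerate
parabolicity.  The sampling inequality in fractional Sobolev spaces used in the
original proof is replaced by an induction with the mean value theorem, and the
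propagation of the error is handled by one application of It\^o's formula.  As in
the original, the bound is exponential in row sums of the discrete operators and
implies convergence only under a balance condition.  We also observe that this
condition fails if the trace of the diffusion matrix is bounded away from zero.
\end{abstract}

\section{Introduction}\label{sec:1}

This note deals with the numerical solution of the Zakai equation
\begin{equation}
\label{eq:zakai}
 du(t,x)=L_0u(t,x)\,dt+\sum_{k=1}^mL_ku(t,x)\,dW_k(t),\qquad u(0,x)=u_0(x),
\end{equation}
on $[0,T]\times\mathbb R^d$.  The noise $W=(W_1,\ldots,W_m)$ is a standard Wiener
process, taken with its augmented filtration, and
\begin{align*}
 L_0f&=\frac12\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}f)
       +\sum_{i=1}^d\partial_i(b_if),\\
 L_kf&=\beta_kf+\sum_{i=1}^d\partial_i(\gamma_{ik}f),\qquad k=1,\ldots,m.
\end{align*}
The coefficients and $u_0$ are real functions of $x$.  Assumption
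\ref{assum:coef} below asks that they be smooth with bounded derivatives, that
$u_0$ lie in all Sobolev spaces $H^\nu$, and that the equation be parabolic,
possibly degenerately.

Equation \eqref{eq:zakai} governs the unnormalized conditional density in
nonlinear filtering; see Rozovskii \cite{roz} and Bain and Crisan \cite{bc}.
It can rarely be solved in closed form, and the available discretizations include
finite differences (Yoo \cite{yoo}), particle systems (Crisan et al.~\cite{cgl})
and splitting (Bensoussan et al.~\cite{bgr}).  Nakano \cite{nak} adapted to it the
meshfree collocation of Kansa \cite{kan}.  In this scheme one takes Euler steps of
length at most $\Delta t$, applying each $L_k$ to the kernel interpolant of the
current values on a finite set $\Gamma\subset(-R,R)^d$ of fill distance
$\Delta x$.

Let $u^h$ be the result, computed with the Wendland kernel of smoothness index
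$\tau\ge3$, and let $\tilde\Gamma\subset(-R,R)^d$ be a finite set of evaluation
points.  Suppose that Assumption \ref{assum:coef} holds, that the grids are
refined as $h\searrow0$, and that $R\to\infty$.  The main theorem of the corrected
version of Nakano's paper \cite[Theorem 3.3]{nak} then states that, for small $h$,
\begin{equation}
\label{eq:nakano}
 \max_{1\le i\le n}\max_{x\in\Gamma\cup\tilde\Gamma}
 \mathbb E|u(t_i,x)-u^h(t_i,x)|^2
 \le C\exp(T\kappa_h)\bigl(\Delta t+(\Delta x)^{2\tau-3}\bigr).
\end{equation}
The exponent $\kappa_h$ is built from row sums of the discrete operators; see
\eqref{eq:exponents}.  Our aim is a simpler proof of \eqref{eq:nakano}.  The
argument also covers $\tau=2$ and removes one term from $\kappa_h$.

\paragraph{Relation to the earlier proof.}
The only proof of \eqref{eq:nakano} known to us is the one in \cite{nak}.  Ours
differs from it in three ways.
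\begin{enumerate}[\rm (a)]
\item In \cite{nak} the interpolation error is bounded by rescaling the sampling
inequality \cite[Theorem 11.32]{wen} of Narcowich, Ward and Wendland \cite{nww}.
That inequality rests on local polynomial reproduction and on polynomial
approximation in fractional Sobolev spaces over domains with a cone condition.
We use none of this.  Lemma \ref{lem:interp} obtains the same rate from the mean
value theorem, by induction on the order of the derivative, and the radius $R$
never enters the constants.
\item In \cite{nak} the squared error after one step is expanded into six terms,
which are estimated separately.  We write the error as an It\^o process and apply
It\^o's formula once.  A single bound on the integrands then suffices.
\item We use \eqref{eq:zakai} only as an identity in a Sobolev space and at
finitely many points.  The smooth modification of \cite[Lemma 2.2]{nak}, valid
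for all points and derivatives outside one null set, is not needed.
\end{enumerate}
Besides textbook calculus, two results are quoted, both also used in \cite{nak}:
the well-posedness of \eqref{eq:zakai} and the identification of the native space
of the kernel.

The ideas involved have precedents.  The conclusion of Lemma \ref{lem:interp} is
known \cite[Corollary 11.33]{wen}, and bounds for functions with scattered zeros
go back at least to Madych and Potter \cite{mp}.  Inequality \eqref{eq:landau} is
a form of Landau's inequality \cite{lan}.  Raising a low-order bound for such
functions to higher order is a device of Pesenson \cite{pes}, who does so in
$L^2$ by spectral theory.  Extending an Euler scheme to continuous time before
applying Gronwall's lemma is standard (Kloeden and Platen \cite{kp}).  Kinoshita
and Nakano \cite{kn} use this extension for a related collocation scheme, again
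together with \cite[Theorem 11.32]{wen}.  Finally, we pass to the pointwise
equation through Hilbert-space-valued integrals, as in \cite{nak}.

Section \ref{sec:2} states the two quoted results and draws their immediate
consequences.  Section \ref{sec:3} contains the scheme, the theorem and its proof.
Section \ref{sec:4}, which the proof does not use, shows that the right side of
\eqref{eq:nakano} does not tend to zero when the trace of $a=(a_{ij})$ is bounded
away from zero.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}

For a multi-index $\alpha$ we write $|\alpha|_1$ for its order and $D^\alpha$ for
the corresponding derivative.  The Euclidean norm is $|\cdot|$, the Fourier
transform of $f$ is $\widehat f$, and $H^\nu=H^\nu(\mathbb R^d)$ is the $L^2$
Sobolev space of order $\nu$.  For a random variable $X$ we put
$\|X\|_2=(\mathbb E|X|^2)^{1/2}$.  We set $W_0(t)=t$.  The letter $C$ stands for
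constants depending only on $d$, $m$, $T$, $\tau$, the coefficients, $u_0$ and,
where it appears, $\nu$.  They never depend on $R$ or on the grids.

\subsection{Zakai equations}

Our hypotheses on the equation are those of \cite{nak}.
\begin{assum}
\label{assum:coef}
\begin{enumerate}[\rm (i)]
\item The functions $a_{ij}$, $b_i$, $\beta_k$, $\gamma_{ik}$ and $u_0$ are smooth
and bounded together with all their derivatives, and $u_0\in H^\nu$ for all
$\nu\in\mathbb N$.
\item $\xi^{\mathsf T}(a(x)-\gamma(x)\gamma(x)^{\mathsf T})\xi\ge0$ for all
$x,\xi\in\mathbb R^d$, where $\gamma=(\gamma_{ik})$.
\end{enumerate}
\end{assum}

Under this assumption, Gerencs\'er, Gy\"ongy and Krylov \cite[Theorem 2.1]{ggk}
provide a unique predictable $u$ that solves \eqref{eq:zakai} when tested against
functions in $C_0^\infty(\mathbb R^d)$.  For every $\nu\in\mathbb N$, its paths are
almost surely continuous in $H^\nu$ and
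\begin{equation}
\label{eq:moment}
 \mathbb E\sup_{0\le t\le T}\|u(t)\|_{H^\nu}^2\le C.
\end{equation}
Each $L_k$ maps $H^{\nu+2}$ boundedly into $H^\nu$.  Hence both sides of
\begin{equation}
\label{eq:strong}
 u(t)=u_0+\sum_{k=0}^m\int_0^tL_ku(s)\,dW_k(s)
\end{equation}
are continuous $H^\nu$-valued processes, and they are equal because they agree on
test functions.  By \eqref{eq:moment}, the Cauchy--Schwarz inequality (for $k=0$)
and It\^o's isometry (for $k\ge1$),
\begin{equation}
\label{eq:time}
 \mathbb E\|u(t)-u(s)\|_{H^\nu}^2\le C|t-s|,\qquad s,t\in[0,T].
\end{equation}
For $\nu>d/2$, evaluation at a point $x$ is a bounded linear functional on $H^\nu$,
so it commutes with the integrals.  Thus \eqref{eq:strong} also holds as a scalar
equation at each fixed $x$.

\subsection{Kernel-based interpolation}

Fix an integer $\tau\ge2$.  The Wendland kernel is $\Phi(x)=\phi(|x|)$, where
$\phi$ is obtained from $\max\{1-r,0\}^{\lfloor d/2\rfloor+\tau+1}$ by applying
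$\tau$ times the operation $\varphi\mapsto\int_r^\infty s\varphi(s)\,ds$.  We quote
the following from Wendland \cite[Chapters 9 and 10, in particular
Theorem 10.35]{wen}.  The function $\Phi$ is positive definite and of class
$C^{2\tau}$, and $\Phi(x-y)$ is the reproducing kernel of a Hilbert space
$\mathcal N$, the native space, which equals $H^{\tau+(d+1)/2}$ with an equivalent
norm:
\begin{equation}
\label{eq:native}
 C^{-1}\|f\|_{\mathcal N}^2
 \le\int_{\mathbb R^d}(1+|\xi|)^{2\tau+d+1}|\widehat f(\xi)|^2\,d\xi
 \le C\|f\|_{\mathcal N}^2.
\end{equation}
By the Sobolev embedding, every $f\in\mathcal N$ is of class $C^\tau$, and
\begin{align}
 |D^\alpha f(x)|&\le C\|f\|_{\mathcal N},&&|\alpha|_1\le\tau,\label{eq:sup}\\
 |D^\alpha f(x+z)-D^\alpha f(x)|&\le C|z|^{1/2}\|f\|_{\mathcal N},
 &&|\alpha|_1=\tau.\label{eq:holder}
\end{align}
Indeed, both bounds follow from Fourier inversion, the Cauchy--Schwarz inequality
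and \eqref{eq:native}, since $\int(1+|\xi|)^{-d-1}d\xi<\infty$ and, by scaling,
$\int\min\{2,|z||\xi|\}^2|\xi|^{-d-1}d\xi=C|z|$.

Let $\Gamma=\{x_1,\ldots,x_N\}$ consist of distinct points.  By positive
definiteness, the span of $\Phi(\cdot-x_1),\ldots,\Phi(\cdot-x_N)$ contains unique
functions $Q_1,\ldots,Q_N$ with $Q_j(x_i)=\delta_{ij}$.  The interpolant of $f$ is
\[
 I(f)=\sum_{j=1}^Nf(x_j)Q_j.
\]
For $f\in\mathcal N$, the difference $f-I(f)$ vanishes on $\Gamma$.  By the
reproducing property it is orthogonal to every $\Phi(\cdot-x_j)$, hence to $I(f)$,
and therefore
\begin{equation}
\label{eq:proj}
 \|f-I(f)\|_{\mathcal N}\le\|f\|_{\mathcal N}.
\end{equation}

\section{A collocation method for Zakai equations}\label{sec:3}

For each $h>0$, take a radius $R>0$, a set $\Gamma\subset(-R,R)^d$ of $N$ nodes, a
finite evaluation set $\tilde\Gamma\subset(-R,R)^d$, and times
$0=t_0<\cdots<t_n=T$.  The scheme of \cite{nak} starts from $u^h(t_0,\cdot)=u_0$
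and continues by
\begin{equation}
\label{eq:scheme}
 u^h(t_{i+1},x)=u^h(t_i,x)+\sum_{k=0}^mL_kI(u^h(t_i))(x)
 \bigl(W_k(t_{i+1})-W_k(t_i)\bigr).
\end{equation}
The mesh sizes and the consistency error are
\[
 \Delta t=\max_i(t_{i+1}-t_i),\quad
 \Delta x=\sup_{x\in(-R,R)^d}\min_j|x-x_j|,\quad
 \varepsilon_h=\Delta t+(\Delta x)^{2\tau-3}.
\]
Stability is measured by the row sums
\[
 M_{k,h}=\max_{x\in\Gamma\cup\tilde\Gamma}\sum_{j=1}^N|L_kQ_j(x)|,
 \qquad k=0,\ldots,m,
\]
through the exponents
\begin{equation}
\label{eq:exponents}
 \lambda_h=1+2M_{0,h}+2\sum_{k=1}^mM_{k,h}^2,\qquad
 \kappa_h=\lambda_h+2\Delta t\,M_{0,h}^2.
\end{equation}

\begin{assum}
\label{assum:grid}
As $h\searrow0$, the mesh sizes $\Delta t$ and $\Delta x$ tend to zero, while $R$
and $N$ tend to infinity.
\end{assum}

\begin{rem}
This assumption is used only to find $h_0>0$ such that
\begin{equation}
\label{eq:fine}
 \Delta x\le\min\{1,(8d)^{-\tau}R\},\qquad h\le h_0.
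\end{equation}
\end{rem}

Since $\lambda_h\le\kappa_h$, the next theorem contains \cite[Theorem 3.3]{nak}.

\begin{thm}
\label{thm:main}
Let Assumptions \ref{assum:coef} and \ref{assum:grid} hold, let $\tau\ge2$, and
take $h_0$ as in \eqref{eq:fine}.  Then
\[
 \max_{1\le i\le n}\max_{x\in\Gamma\cup\tilde\Gamma}
 \mathbb E|u(t_i,x)-u^h(t_i,x)|^2\le C\exp(T\lambda_h)\,\varepsilon_h,
 \qquad h\le h_0.
\]
In particular, \eqref{eq:nakano} holds, and the error tends to zero as
$h\searrow0$ under the balance condition
\begin{equation}
\label{eq:balance}
 \exp(T\kappa_h)\,\varepsilon_h\longrightarrow0.
\end{equation}
\end{thm}

The proof needs one lemma.  A function with closely spaced zeros is no larger than
its oscillation over a short distance.  The point of the lemma is that this
property passes from each order of derivatives to the next, at the cost of
multiplying the distance by $8d$.

\begin{lem}
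\label{lem:interp}
Suppose that $\Delta x\le(8d)^{-\tau}R$.  Then, for $f\in\mathcal N$ and
$|\alpha|_1\le\tau$,
\[
 \max_{x\in[-R,R]^d}|D^\alpha(f-I(f))(x)|
 \le C(\Delta x)^{\tau+1/2-|\alpha|_1}\|f\|_{\mathcal N}.
\]
\end{lem}

\begin{proof}
Put $g=f-I(f)$ and $K=[-R,R]^d$.  For $\ell=0,\ldots,\tau$, let
\[
 S_\ell=\max_{|\alpha|_1=\ell}\,\max_{x\in K}|D^\alpha g(x)|,\qquad
 \omega_\ell(r)=\max_{|\alpha|_1=\ell}\,
 \max_{\substack{x,y\in K\\|x-y|\le r}}|D^\alpha g(x)-D^\alpha g(y)|.
\]
For $\ell<\tau$ and $0<r\le R$, the mean value theorem gives
$\omega_\ell(r)\le d\,rS_{\ell+1}$ and
\begin{equation}
\label{eq:landau}
 S_{\ell+1}\le\frac2rS_\ell+\omega_{\ell+1}(r).
\end{equation}
To see \eqref{eq:landau}, fix $x\in K$, $|\alpha|_1=\ell$ and $i$.  The cube
contains a segment of length $r$ that starts at $x$ and is parallel to the $i$-th
axis.  At some point $y$ of this segment $|\partial_iD^\alpha g(y)|\le2S_\ell/r$,
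and moving from $y$ to $x$ changes $\partial_iD^\alpha g$ by at most
$\omega_{\ell+1}(r)$.

Set $r_\ell=(8d)^\ell\Delta x$, so that $r_\ell\le R$.  We claim that
\begin{equation}
\label{eq:claim}
 S_\ell\le2\omega_\ell(r_\ell),\qquad\ell=0,\ldots,\tau.
\end{equation}
This is true for $\ell=0$, because every point of $K$ is within $\Delta x$ of a
zero of $g$ in $K$.  If it is true for some $\ell<\tau$, then
\begin{equation}
\label{eq:chain}
 S_\ell\le2d\,r_\ell S_{\ell+1}=\tfrac14r_{\ell+1}S_{\ell+1}.
\end{equation}
Now \eqref{eq:landau} with $r=r_{\ell+1}$ gives
$S_{\ell+1}\le\frac12S_{\ell+1}+\omega_{\ell+1}(r_{\ell+1})$, which is
\eqref{eq:claim} for $\ell+1$.

By \eqref{eq:claim}, \eqref{eq:holder} and \eqref{eq:proj}, we have
$S_\tau\le C(\Delta x)^{1/2}\|f\|_{\mathcal N}$.  By \eqref{eq:chain}, each step
down in $\ell$ gains a factor $C\Delta x$, and the lemma is proved.
\end{proof}

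\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\bar s=t_i$ for $s\in[t_i,t_{i+1})$, and extend \eqref{eq:scheme} to all
$t\in[0,T]$ by
\[
 u^h(t,x)=u_0(x)+\sum_{k=0}^m\int_0^tL_kI(u^h(\bar s))(x)\,dW_k(s).
\]
Let $x\in\Gamma\cup\tilde\Gamma$.  Subtracting this from \eqref{eq:strong}, we see
that the error $e=u-u^h$ satisfies $e(t,x)=\sum_{k=0}^m\int_0^tf_k(s,x)\,dW_k(s)$,
where
\[
 f_k(s,x)=L_k\bigl(u(s)-u(\bar s)\bigr)(x)
 +L_k\bigl(u(\bar s)-I(u(\bar s))\bigr)(x)
 +\sum_{j=1}^NL_kQ_j(x)\,e(\bar s,x_j).
\]
Define
\[
 F(t)=\sup_{0\le s\le t}\,\max_{y\in\Gamma\cup\tilde\Gamma}\|e(s,y)\|_2.
\]
This nondecreasing function is finite, by \eqref{eq:moment} and because on each
time step $u^h(\cdot,y)$ is a fixed polynomial in increments of $W_0,\ldots,W_m$.

We bound the three terms of $f_k$ in $\|\cdot\|_2$.  Recall that $L_k$ has order at
most two and bounded coefficients, and that $H^\nu$ embeds in $\mathcal N$ for
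large $\nu$.  The first term is at most $C(\Delta t)^{1/2}$, by \eqref{eq:sup} and
\eqref{eq:time}.  The second is at most $C(\Delta x)^{\tau-3/2}$, by Lemma
\ref{lem:interp}, \eqref{eq:moment} and $\Delta x\le1$.  The third is at most
$M_{k,h}F(s)$, by the triangle inequality.  Hence
\[
 \|f_k(s,x)\|_2\le M_{k,h}F(s)+\delta,\qquad\delta=C\varepsilon_h^{1/2}.
\]
In particular the integrands are square integrable, so the martingale term in
It\^o's formula for $e(t,x)^2$ has mean zero, and
\begin{align*}
 \mathbb E\,e(t,x)^2
 &=\int_0^t\mathbb E\Bigl[2e(s,x)f_0(s,x)+\sum_{k=1}^mf_k(s,x)^2\Bigr]ds\\
 &\le\int_0^t\Bigl[2F(s)\bigl(M_{0,h}F(s)+\delta\bigr)
   +\sum_{k=1}^m\bigl(M_{k,h}F(s)+\delta\bigr)^2\Bigr]ds\\
 &\le\lambda_h\int_0^tF(s)^2\,ds+(2m+1)T\delta^2.
\end{align*}
The last line is independent of $x$ and nondecreasing in $t$, so it also bounds
$F(t)^2$.  Gronwall's lemma gives $F(T)^2\le(2m+1)T\delta^2\exp(T\lambda_h)$, which
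is the asserted estimate.
\end{proof}

\section{An illustration of the balance condition}\label{sec:4}

Whether \eqref{eq:balance} holds for the numerical example in
\cite[Section 4]{nak}, where $d=1$ and $a\equiv1$, is left undecided there.  Lemma
\ref{lem:interp} shows that it does not, whatever the choice of nodes.

\begin{prop}
Let Assumptions \ref{assum:coef} and \ref{assum:grid} hold, let $\tau\ge2$, and
suppose that $\operatorname{tr}a\ge a_0$ on $\mathbb R^d$ for a constant $a_0>0$.
Then there is $c>0$ such that $M_{0,h}\ge c(\Delta x)^{-2}$ for all small $h$.
Consequently $\exp(T\lambda_h)\varepsilon_h\to\infty$, and \eqref{eq:balance}
fails.
\end{prop}

\begin{proof}
Fix $\psi\in C_0^\infty(\mathbb R^d)$ with $|\psi|\le1$ and $\psi(z)=|z|^2$ near the
origin.  For $0<r\le1$ put $f(x)=\psi((x-x_1)/r)$.  Then
$L_0f(x_1)=r^{-2}\operatorname{tr}a(x_1)$, and
$\|f\|_{\mathcal N}\le Cr^{-\tau-1/2}$ by \eqref{eq:native}.  Since $|f|\le1$,
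Lemma \ref{lem:interp} gives, for $h\le h_0$,
\[
 M_{0,h}\ge|L_0I(f)(x_1)|\ge r^{-2}\bigl(a_0-C(\Delta x/r)^{\tau-3/2}\bigr).
\]
Take $r=\theta\Delta x$, with a constant $\theta$ so large that the bracket is at
least $a_0/2$; then $r\le1$ for small $h$.  This proves the lower bound, and hence
$\exp(T\lambda_h)\varepsilon_h\ge\exp(2cT(\Delta x)^{-2})(\Delta x)^{2\tau-3}
\to\infty$.
\end{proof}

The proposition concerns the error bound and does not say that the scheme
diverges.  It shows that a convergence proof for such equations needs more than
the absolute row-sum estimate of Theorem \ref{thm:main}.

\end{document}
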